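# A First-Moment Stability Boundary for Sparsified Decentralized Gradient Descent with Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known guarantees for differential compression decentralized gradient descent (DC-DGD) restrict the variance of the compression noise. We ask which moment of the noise decides whether an individual run converges when the step-size $\alpha$ is small. For the random sparsifier on a fixed connected network, let $\rho_s$ be the $L^s$ growth factor of the disagreement under compressed averaging alone, and let $\rho_0$ be its almost sure growth factor. If $\rho_1<1$, then for all smooth strongly convex local objectives and all small $\alpha$, DC-DGD converges almost surely to the fixed point of uncompressed DGD. If $\rho_1>1$, it diverges almost surely on every such problem from every other starting point. The divergence result requires that $\rho_0\ne1$ and that the sampling probability avoid an explicit countable set, which is finite for three or more nodes. When $\rho_0<1<\rho_1$, averaging alone converges, but the gradient steps cause divergence with exponent $\Theta(\alpha^\kappa)$, where $\rho_\kappa=1$. For smooth, lower bounded, nonconvex local objectives, $\rho_{3/2}<1$ suffices for the $O(T^{-2/3})$ rate at any fixed confidence level. On every network, both convergence conditions are strictly weaker than mean-square stability.**

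## I. Introduction

Consider $n\ge2$ nodes of a connected network that cooperate to solve

$$\min_{m\in\mathbb R^d} f(m)=\frac1n\sum_{i=1}^n f_i(m),\tag{1}$$

where only node $i$ knows $f_i$. In decentralized gradient descent (DGD) [2], [3], each node averages its neighbors' copies using a consensus matrix $W$ and takes a local gradient step of size $\alpha$. As usual, $W$ is symmetric and doubly stochastic, its positive off-diagonal entries are the edges, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

Zhang, Liu, Zhu and Bentley [1] reduce the traffic of DGD by compressing the increments. Their basic compressor is the sparsifier, which keeps each coordinate with probability $p$ and divides it by $p$. Their algorithm, DC-DGD, retains the guarantees of DGD under a variance bound, which for the sparsifier reads $p>(1-\lambda_n)/2$. They observe divergent runs for smaller $p$ and leave a necessary and sufficient condition open.

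For small $\alpha$, DC-DGD is a weak perturbation of compressed averaging. This suggests two candidates for the exact condition. One is mean-square stability of the averaging, which is what variance bounds enforce. The other is almost sure stability of the averaging, since a user sees only one run. We therefore ask: *which moment of the compressed averaging must contract for a run of DC-DGD to converge?*

Neither candidate is correct. Our contributions are the following.

- We show that contraction of the **first** moment suffices for almost sure linear convergence at small step-sizes, for smooth strongly convex local objectives. For smooth lower bounded objectives, contraction of the moment of order $3/2$ preserves the $O(T^{-2/3})$ rate of [1] at any fixed confidence level.
- We prove a converse, apart from boundary cases and exceptional values of $p$. If the first moment expands, then small step-sizes give almost sure divergence for *every* choice of smooth strongly convex local objectives, in every dimension, unless the run starts at the fixed point.
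- We show that every network has a range of $p$ in which DC-DGD converges without mean-square stability of the averaging. It also has a range in which averaging converges almost surely and DC-DGD diverges.

Section II discusses earlier work. Section III states the results, and Section IV proves them. Section V works out an example, and Section VI lists what remains open.

## II. Related Works

### A. Compressed Decentralized Algorithms

The analyses of DCD-PSGD [4] and DC-DGD [1] control the second moment of the compression error. So do those of CHOCO [5], LEAD [6], the recent CED-EF [7], and the general treatment of noisy DGD in [8]. We keep DC-DGD unchanged and study it beyond mean-square stability.

The closest work on the network side is by Wang and Elia [9]. They showed that averaging with multiplicative and additive noise can develop Lévy flights once mean-square stability is lost. Their model has no objective function. Heavy tails caused by stochastic gradients are studied in [10]. Moments of order between one and two are a standard tool when the gradient noise is assumed heavy-tailed [11], [12], and our convergence proofs borrow it. Here the gradients are exact and the compressor multiplies by bounded random numbers, so the heavy tails come from the iteration itself.

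### B. Singular Lyapunov Exponents

Derrida and Hilhorst [13] predicted that the Lyapunov exponent of certain weakly coupled positive $2\times2$ matrices is a fractional power of the coupling. Genovese, Giacomin and Greenblatt [14] proved this for tail index below one, assuming a compactly supported $C^1$ density. Havret [15] obtained the regular terms for larger indices. A transition at index one has also been reported for large networks with heavy-tailed weights [16].

Our divergence theorem is a singularity of the Derrida–Hilhorst type. Our recursion is nonlinear and has arbitrary dimension, and its matrices have finite support and entries of both signs. Cancellations are therefore possible, and even the sign of the exponent needs proof. We rely on the tail theory of Kesten [17] and Goldie [18], in the form given by Guivarc'h and Le Page [19].

## III. The Stability Boundary of DC-DGD

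### A. Algorithm

Store the local copies as the rows $x_i$ of $x\in\mathbb R^{n\times d}$. Write $x^k$ for column $k$ and $\bar x\in\mathbb R^d$ for the average row. Arrays carry the Frobenius norm and linear maps the operator norm. Put

$$H=I-W,\qquad F(x)=\sum_i f_i(x_i),\qquad L_\alpha(x)=\tfrac12\langle x,Hx\rangle+\alpha F(x).$$

By [1, eq. (14)], DC-DGD with the sparsifier is

$$x_{t+1}=x_t-D_{t+1}g_t,\qquad g_t=\nabla L_\alpha(x_t).\tag{2}$$

Here $D_t$ multiplies each entry by $1/p$ with probability $p\in(0,1)$ and by zero otherwise, independently over entries and time.

Setting $\alpha=0$ gives compressed averaging. Let $P=I-\mathbf 1\mathbf 1^\top/n$, and define

$$G_t=I-D_tH,\quad S_t=G_t\cdots G_1,\quad M_t=PG_t|_{\operatorname{range}P},\quad \Pi_t=M_t\cdots M_1.$$

These maps act independently on the columns. The product $\Pi_t$ propagates the disagreement, since $PS_t=\Pi_tP$.

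**Definition 1** (Growth Factors)**.** *For a single column and $s>0$, let*

$$\rho_s=\lim_{t\to\infty}\big(\mathbb E\|\Pi_t\|^s\big)^{1/(st)},\qquad \log\rho_0=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|\Pi_t\|.$$

These numbers depend only on $(W,p)$ and are nondecreasing in $s$. By submultiplicativity the limits are infima. Thus $\rho_s<1$ exactly when $\mathbb E\|\Pi_t\|^s<1$ for some $t$. Mean-square stability is the condition $\rho_2<1$.

**Definition 2** (Regular Probability)**.** *We call $p$ regular if it is not an eigenvalue of any principal submatrix of $H$, and $2p\neq H_{ii}$ for all $i$. For $n=2$ we also require $\log|1-H_{11}/p|\,/\log|1-2H_{11}/p|$ to be irrational.*

This excludes finitely many values when $n\ge3$, and countably many when $n=2$.

### B. Convergence and Divergence Guarantees

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex, $\mu>0$, and has an $L$-Lipschitz gradient.*

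Under this assumption $L_\alpha$ has a unique minimizer $x_\alpha$, the fixed point of DGD. The constants in Theorems 1 and 2 depend only on $(W,p,d,L,\mu)$.

**Theorem 1.** *Suppose Assumption 1 holds and $\rho_1<1$. There are $s\in(1,2]$ and $\alpha_0,C>0$ such that, for $0<\alpha\le\alpha_0$ and every $x_0$,*

$$\mathbb E\|x_t-x_\alpha\|^s\le C(1-\alpha\mu/2)^t\|x_0-x_\alpha\|^s.$$

*In particular, $x_t\to x_\alpha$ at a linear rate almost surely.*

Our main result is the converse, on the same class of objectives.

**Theorem 2.** *Suppose Assumption 1 holds, $p$ is regular, $\rho_1>1$ and $\rho_0\ne1$. There are $\alpha_0,c,C>0$ such that the following holds almost surely for each $0<\alpha\le\alpha_0$ and each $x_0\ne x_\alpha$.*

*(a) If $\rho_0<1$, and $\kappa\in(0,1)$ is the unique solution of $\rho_\kappa=1$, then*

$$c\,\alpha^\kappa\le\liminf_{t\to\infty}\frac{\log\|x_t-x_\alpha\|}{t}\le\limsup_{t\to\infty}\frac{\log\|x_t-x_\alpha\|}{t}\le C\alpha^\kappa.\tag{3}$$

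*If moreover $d=1$ and the $f_i$ are quadratic, both limits equal $(K+o(1))(\alpha f'')^\kappa$ as $\alpha\to0$, where $K>0$ depends only on $(W,p)$.*

*(b) If $\rho_0>1$, the lower limit in (3) is at least $\frac12\log\rho_0$.*

In case (a), compressed averaging converges almost surely and uncompressed DGD converges too. Their combination fails for the following reason. The gradients keep injecting disagreement of relative size $\alpha$. At a rate of order $\alpha^\kappa$, the sparsifier amplifies this into a burst that moves the network average by as much as its distance to the solution. The mean effect of these bursts on the logarithm of the error has the sign of $\cot(\pi\kappa/2)$. For $\kappa<1$ it is positive, and it outweighs the descent of order $\alpha$.

The next result drops convexity.

**Theorem 3.** *Let each $f_i$ be bounded below with Lipschitz gradient, and let $x_0=0$. Suppose $\rho_s<1$ for some $s\in(1,2]$, and fix $\delta\in(0,1)$. There are $c,C>0$, independent of $\varepsilon\in(0,1]$, such that the step-size $\alpha=c\,\varepsilon^{\max\{1,(2-s)/(s-1)\}}$ gives*

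$$\Pr\Big(\min_{t\le T}\|\nabla f(\bar x_t)\|\le\varepsilon\Big)\ge1-\delta\qquad\text{for }T\ge C\varepsilon^{-\max\{3,\,s/(s-1)\}}.$$

For $s\ge3/2$, this is the rate $O(T^{-2/3})$ for the squared gradient norm. Finally, the new regimes occur on every network.

**Theorem 4.** *The condition $p>(1-\lambda_n)/2$ of [1] implies $\rho_2<1$. For every $W$, there is a nonempty open interval of $p$ on which $\rho_{3/2}<1<\rho_2$, and another on which $\rho_0<1<\rho_1$.*

## IV. Proofs

We write $\mathbb E_t$ for expectation given $D_1,\dots,D_t$, and omit the time index on a fresh copy of $D$, $G$ or $M$. Positive constants $c,C$ may change from line to line. Smoothness and (2) give

$$g_{t+1}=G_{t+1}^\top g_t+O(\alpha\|g_t\|).\tag{4}$$

Under Assumption 1, put $e_t=x_t-x_\alpha$ and $b_t=\nabla F(x_t)-\nabla F(x_\alpha)$. Then

$$e_{t+1}=G_{t+1}e_t-\alpha D_{t+1}b_t,\qquad \|b_t\|\le L\|e_t\|,\qquad\langle b_t,e_t\rangle\ge\mu\|e_t\|^2.\tag{5}$$

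### A. Published Results That We Use

Call a random invertible matrix *i-p* if its values preserve no finite union of proper nonzero subspaces, and some product of them has a simple, strictly dominant eigenvalue. In dimension above one, this may be checked on the Zariski closure of the generated semigroup, which is a group [19, Sec. 1]. In dimension one, we require instead that the logarithm of its modulus be non-arithmetic.

**Fact 1** ([19, Thm. C])**.** Consider a finitely supported random affine map whose values have no common fixed point. Suppose its linear part is i-p, has a negative top Lyapunov exponent, and has $L^\kappa$ growth factor one for some $\kappa>0$. Then its i.i.d. iterates converge in law to a unique stationary law. If $Z$ has this law, there is a nonzero finite measure $\sigma$ on the unit sphere such that, as $z\to\infty$,

$$z^\kappa\Pr(\|Z\|>z)\to\int d\sigma,\qquad z^\kappa\Pr(Z^\top y>z)\to\int(\vartheta^\top y)_+^\kappa\,\sigma(d\vartheta).$$

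If the linear part preserves no proper convex cone, then $\sigma$ is symmetric.

**Fact 2** ([20])**.** Under i.i.d. invertible matrices with finite support, each nonzero vector grows almost surely at the top Lyapunov exponent of the restriction to some nonzero common invariant subspace.

**Fact 3** ([21], [22])**.** For $s\ge1$, the $L^s$ growth factor of a finitely supported random matrix $M$ is continuous in its values and their probabilities. If the values have no nontrivial common invariant subspace, there is a norm with $\mathbb E\|Mu\|_*^s=\rho_s^s\|u\|_*^s$ for all $u$. (Unequal probabilities can be absorbed into the matrices.)

We also use the strong law for bounded martingale differences. Applied to residue classes modulo $N$, it gives

$$\frac1T\sum_{t<T}(Y_t-\mathbb E_tY_t)\to0\quad\text{a.s.}\tag{6}$$

whenever the $Y_t$ are uniformly bounded and $Y_t$ is determined by time $t+N$.

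### B. Convergence

**Lemma 1.** *If $s\ge1$ and $\rho_s<1$, there is a function $Q(u)\asymp\|u\|^s$ on the range of $P$ such that, for every random $y$ in that range,*

$$\mathbb EQ(Mu+y)\le Q(u)-\tfrac12\|u\|^s+C\,\mathbb E\|y\|^s.$$

*The same statement holds for $M^\top$.*

*Proof.* Let $Q(u)=\sum_{t\ge0}\mathbb E\|\Pi_tu\|^s$. The series converges, $Q^{1/s}$ is a norm, and $\mathbb EQ(Mu)=Q(u)-\|u\|^s$. Apply $(a+b)^s\le(1+\epsilon)a^s+C_\epsilon b^s$ with $\epsilon$ small. Transposition does not change $\rho_s$. ∎

*Proof of Theorem 1.* Since $\mathbb E\|\Pi_t\|<1$ for a single column and some $t$, there is $s\in(1,2]$ with $\rho_s<1$. Let $m_t=\bar e_t$ and $u_t=Pe_t$. By (5) and Lemma 1,

$$\mathbb E_tQ(u_{t+1})\le Q(u_t)-\tfrac12\|u_t\|^s+C\alpha^s(\|m_t\|^s+\|u_t\|^s).$$

Also $m_{t+1}=m_t-\alpha\bar b_t+\zeta$, where $\mathbb E_t\zeta=0$ and $\|\zeta\|\le C(\|u_t\|+\alpha\|m_t\|)$.

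The map $m\mapsto\frac1n\sum_i[\nabla f_i(x_{\alpha,i}+m)-\nabla f_i(x_{\alpha,i})]$ is the gradient of an $L$-smooth, $\mu$-strongly convex function minimized at zero. So for $\alpha\le1/L$,

$$\|m_t-\alpha\bar b_t\|\le(1-\alpha\mu)\|m_t\|+\alpha L\|u_t\|.$$

The gradient of $\|\cdot\|^s$ is $(s-1)$-Hölder, so $\mathbb E\|y+\zeta\|^s\le\|y\|^s+C\mathbb E\|\zeta\|^s$ for fixed $y$ and centered $\zeta$. Together with convexity of $z\mapsto z^s$, this gives

$$\mathbb E_t\|m_{t+1}\|^s\le(1-\alpha\mu+C\alpha^s)\|m_t\|^s+C\|u_t\|^s.$$

Set $\Phi_t=\|m_t\|^s+BQ(u_t)$ with $B$ a large constant. Because $s>1$, we get $\mathbb E_t\Phi_{t+1}\le(1-\alpha\mu/2)\Phi_t$ for small $\alpha$. This proves the moment bound, and Borel–Cantelli gives the last assertion. ∎

*Proof of Theorem 3.* Normalize $\inf f=0$. Put $R=2(f(0)+1)/\delta$, $q_t=\nabla f(\bar x_t)$ and $v_t=Pg_t$. Let $\tau$ be the first time at which $\|q_t\|\le\varepsilon$ or $f(\bar x_t)\ge R$. Constants may depend on $R$.

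Let $t<\tau$. Smoothness and lower boundedness give $\sum_i\|\nabla f_i(\bar x_t)\|^2\le C$. Since $Hx_t=v_t-\alpha P\nabla F(x_t)$, it follows that $\|Px_t\|\le C(\|v_t\|+\alpha)$ for small $\alpha$. As $\alpha\le c\varepsilon$, we obtain

$$\|\bar g_t-\alpha q_t\|\le\tfrac12\alpha\|q_t\|+C\alpha\|v_t\|.\tag{7}$$

By (4), $v_{t+1}=M^\top v_t+O(\alpha\|q_t\|+\alpha\|v_t\|)$. Lemma 1 for $M^\top$ yields

$$\mathbb E_tQ(v_{t+1})\le Q(v_t)-\tfrac14\|v_t\|^s+C(\alpha\|q_t\|)^s.$$

Let $Y_t=\min\{f(\bar x_t),R\}$ and $\xi=\bar x_{t+1}-\bar x_t$. Then

$$Y_{t+1}\le Y_t+q_t^\top\xi+C\|\xi\|^s.$$

For $\|\xi\|\le1$ this follows from smoothness. For $\|\xi\|>1$ it follows from the bounds on $Y_{t+1}$ and $q_t$.

Now $\mathbb E_t\xi=-\bar g_t$ and $\|\xi\|\le C(\|v_t\|+\alpha\|q_t\|)$. Since $\alpha\|q_t\|\le1$, Young's inequality gives $\alpha\|q_t\|\|v_t\|\le(\alpha\|q_t\|)^s+\|v_t\|^s$. By (7), the quantity $\Phi_t=Y_t+BQ(v_t)$ with $B$ large therefore satisfies

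$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac12\alpha\|q_t\|^2+C(\alpha\|q_t\|)^s\le\Phi_t-\tfrac14\alpha\varepsilon^2.$$

The last step uses $\|q_t\|>\varepsilon$ and $\alpha^{s-1}\le\varepsilon^{2-s}/(4C)$.

For small $\alpha$ we have $\Phi_0\le f(0)+1=\delta R/2$. By optional stopping, the probability of stopping with $f\ge R$ is at most $\delta/2$, and $\mathbb E\tau\le2\delta R/(\alpha\varepsilon^2)$. Hence $\Pr(\tau>T)\le\delta/2$ for $T\ge4R/(\alpha\varepsilon^2)$. ∎

### C. The Random Consensus Value

**Lemma 2.** *Let $d=1$. For every $p$, the only nontrivial subspace invariant under all values of $G$ is $\operatorname{span}\mathbf 1$. If $p$ is regular, then $G$ is invertible, and $M$ and $M^\top$ are i-p.*

*Proof.* Let $\mathbf e_i$ be the standard basis vectors. When only node $i$ transmits, $G$ equals $R_i=I-\mathbf e_i\mathbf e_i^\top H/p$. An invariant subspace containing some $x$ with $Hx\ne0$ therefore contains some $\mathbf e_i$. It then contains $\mathbf e_j$ for every neighbor $j$ of $i$, so it is $\mathbb R^n$.

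Let $p$ be regular. If $A$ is the set of transmitting nodes, then $\det M=\det G=\det(I-H_{AA}/p)\neq0$. For $n=2$, the i-p condition is part of Definition 2, so let $n\ge3$.

Since $|1-H_{ii}/p|\notin\{0,1\}$, each $R_i^k-I$ with $k\ge1$ is a nonzero multiple of $R_i-I$. Given an invariant finite union of proper nonzero subspaces of $\mathbb R^n/\operatorname{span}\mathbf 1$, each $R_i$ permutes its members of largest dimension. Some power of $R_i$ preserves each of these members, and hence so does $R_i$. This contradicts the first paragraph.

On the quotient, $R_i$ has the simple eigenvalue $1-H_{ii}/p$, and its other eigenvalues equal one. So $R_i$ or $R_i^{-1}$ has a simple dominant eigenvalue, and both belong to the Zariski closure. The two properties pass to transposes. ∎

From here through the proof of Theorem 2(a), $p$ is regular and $\rho_0<1<\rho_1$. The function $s\log\rho_s$ is convex, vanishes at zero, is negative for small $s>0$, and is positive at one. So it has a unique zero $\kappa\in(0,1)$, and $\rho_s<1$ for $s<\kappa$.

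**Lemma 3.** *Let $d=1$. Almost surely $S_t\to\mathbf 1\omega^\top$, where $\omega^\top\mathbf 1=1$. Moreover $\Pr(\|\omega\|>z)\le Cz^{-\kappa}$, and for both signs*

$$\lim_{z\to\infty}z^\kappa\Pr(\pm\,\omega^\top y>z)=V(y).$$

*The function $V$ is even and $\kappa$-homogeneous, and it satisfies*

$$V(y)\asymp\|Py\|^\kappa,\qquad |V(y+y')-V(y)|\le V(y'),\qquad \mathbb EV(Gy)=V(y).\tag{8}$$

*Proof.* The increments $S_{t+1}-S_t=-D_{t+1}H\Pi_tP$ decay exponentially almost surely. The limit fixes $\mathbf 1$ and is annihilated by $P$, so it has the stated form. Splitting off the first step gives $\omega=G_1^\top\omega'$, where $\omega'$ is a copy of $\omega$ independent of $G_1$.

Thus $P\omega$ is stationary for the affine map $Z\mapsto M^\top Z-HD\mathbf 1/n$. A common fixed point would give a vector $w$ with $\mathbf 1^\top w=1$ and $HDw=0$ for every $D$. Single-node transmissions force $w=0$, so there is none.

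Next we use unbiasedness to exclude invariant cones. Suppose $M^\top$ preserves a closed convex cone other than zero and the whole space. By irreducibility, this cone contains no line and spans the space. Choose a linear form $\ell$ with $\ell(v)\ge\|v\|$ on the cone. For $v$ in the cone,

$$\mathbb E\|M_t^\top\cdots M_1^\top v\|\le\ell(W^tv)\to0.$$

This contradicts $\rho_1>1$.

Fact 1 now gives the tail statements, with $V(y)=\frac12\int|\vartheta^\top y|^\kappa\sigma(d\vartheta)$ and $\sigma$ supported in $\mathbf 1^\perp$. The second property in (8) holds because $\kappa<1$. The third follows from $\omega=G_1^\top\omega'$. The zero set of $V$ is therefore a proper invariant subspace containing $\mathbf 1$. By Lemma 2 it equals $\operatorname{span}\mathbf 1$, which gives the first property. ∎

Return to general $d$, with independent copies $\omega_k$ for the columns. Define

$$\Omega x=(\omega_k^\top x^k)_{k\le d}\in\mathbb R^d,\qquad r(x)=\frac{\|Px\|}{\|x\|},\qquad \iota(x)=\inf_{t\ge0}\|S_tx\|.$$

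The vector $\Omega x$ is the consensus value reached from $x$. We have $\sqrt n\|\Omega x\|\ge\iota(x)$ and $\Pr(\|\Omega\|>z)\le Cz^{-\kappa}$. Fix $c_0\in(0,1)$ with $\|Gx\|\ge c_0\|x\|$ for all values of $G$. The next lemma controls cancellations.

**Lemma 4.** *There is $\theta\in(0,\kappa)$ such that, for $\|x\|=1$ and $0<\delta\le\frac12$,*

$$\Pr(\iota(x)\le\delta)\le C\,r(x)^\kappa\delta^\theta.$$

*Proof.* The set $\{y:\omega^\top y=0\text{ a.s.}\}$ is an invariant subspace not containing $\mathbf 1$, so it is zero. Hence $\Pr(\Omega x\ne0)>0$. On this event $\iota(x)>0$, because every $S_t$ is invertible.

Since $\sup_t\|S_t\|<\infty$, the function $\iota$ is almost surely continuous. The sets $\{x:\Pr(\iota(x)>\delta)>\delta\}$ are therefore open, and they increase to cover the unit sphere as $\delta\downarrow0$. By compactness, some $\delta_0\in(0,1)$ satisfies

$$\Pr(\iota(x)>\delta_0\|x\|)\ge\delta_0\quad\text{for all }x\neq0.\tag{9}$$

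Consider the successive times at which the norm has fallen by another factor $\delta_0$. Each such fall has conditional probability at most $1-\delta_0$, and it leaves at least a fraction $c_0\delta_0$ of the norm. Thus $\Pr(\iota(x)<(c_0\delta_0)^j)\le(1-\delta_0)^j$. For some $\theta\in(0,\kappa)$, this gives

$$\Pr(\iota(x)\le\delta)\le C\delta^\theta\quad\text{for all }\delta>0.\tag{10}$$

Let $\tau$ be the first time with $\|S_\tau x\|\le3/4$. We claim $\Pr(\tau<\infty)\le Cr(x)^\kappa$. We may assume $r(x)\le1/8$. Since $S_t$ fixes $x-Px$, we have $\|S_\tau Px\|\ge1/8$. Applying (9) at time $\tau$ gives

$$\delta_0\Pr(\tau<\infty)\le\Pr(\sqrt n\|\Omega Px\|\ge\delta_0/8)\le Cr(x)^\kappa.$$

Finally, $\iota(x)\le\frac12$ implies $\tau<\infty$, and $\|S_\tau x\|\ge3c_0/4$. Apply (10) at time $\tau$. ∎

### D. A Logarithmic Potential

Define

$$h(x)=\mathbb E\log\|\Omega x\|,\qquad x\ne0.$$

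Lemmas 3 and 4 show that $h(x)-\log\|x\|$ is bounded and invariant under scaling. Splitting off the first step gives

$$\mathbb Eh(Gx)=h(x).\tag{11}$$

So any drift of $h(e_t)$ is caused by the gradient term.

**Lemma 5.** *Let $\nu=\theta/3$.*

*(a) If $\|x\|=1$ and $\|y\|\le\epsilon\le\frac14$, then $|h(x+y)-h(x)|\le C\epsilon^\nu(r(x)+\epsilon)^{\kappa-\nu}$.*

*(b) Uniformly over unit vectors $m\in\mathbb R^d$ and bounded arrays $y$,*

$$\lim_{\epsilon\downarrow0}\epsilon^{-\kappa}h(\mathbf 1m^\top+\epsilon y)=\sum_{k=1}^dJ_k(m)V(y^k),\qquad J_k(m)=\pi\cot\frac{\pi\kappa}2\;\mathbb E\left|\frac{\vartheta_k}{\vartheta^\top m}\right|^\kappa,$$

*where $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$. Moreover $0<c\le J_k(m)\le C$.*

*Proof.* (a) Put $a=r(x)+\epsilon$ and $Y=1/\min\{\|\Omega x\|,\|\Omega(x+y)\|\}$. Then

$$|h(x+y)-h(x)|\le\mathbb E\log(1+\epsilon\|\Omega\|Y).$$

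Lemma 4 gives $\Pr(Y>z)\le Ca^\kappa z^{-\theta}$ for $z\ge3\sqrt n$. Let $A=\{Y>3\sqrt n\}$. The complement of $A$ contributes at most $C\epsilon^\kappa$, by the tail bound on $\|\Omega\|$ and $\kappa<1$. On $A$,

$$\mathbb E[Y^{2\nu};A]\le Ca^\kappa,\qquad \mathbb E[\|\Omega\|^{2\nu};A]\le a^{-2\nu}\Pr(A)+\mathbb E[\|\Omega\|^{2\nu};\|\Omega\|>1/a]\le Ca^{\kappa-2\nu}.$$

Now use $\log(1+z)\le z^\nu/\nu$ and Cauchy–Schwarz.

(b) The expression under the limit is $\int\log\|m+z\|\,\Lambda_\epsilon(dz)$, where $\Lambda_\epsilon$ is $\epsilon^{-\kappa}$ times the law of $\epsilon\Omega y$. The coordinates of $\epsilon\Omega y$ are independent, so two of them exceed a fixed size with probability $O(\epsilon^{2\kappa})$. By Lemma 3, $\Lambda_\epsilon$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to a measure on the coordinate axes, with density $\kappa V(y^k)|z|^{-1-\kappa}$ on axis $k$.

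Three regions must be controlled uniformly in $m$ and small $\epsilon$. By the tail bound, $\|z\|\le\delta$ contributes $O(\delta^{1-\kappa})$, and $\|z\|\ge1/\delta$ contributes $O(\delta^\kappa\log(1/\delta))$. By Lemma 4, $\|m+z\|\le\delta$ contributes $O(\delta^\theta\log(1/\delta))$. The limit therefore exists, with

$$J_k(m)=\kappa\int_{\mathbb R}\log\|m+z\mathbf e_k\|\,|z|^{-1-\kappa}dz.$$

The same argument applies along sequences $m_\epsilon\to m$, and part (a) gives equicontinuity in $y$. So the convergence is uniform.

By rotational invariance, $\log\|m+z\mathbf e_k\|=\mathbb E\log|1+z\vartheta_k/\vartheta^\top m|$. The classical Mellin integral $\int_0^\infty\log|1-u|\,u^{-1-\beta}du=(\pi/\beta)\cot\pi\beta$, with $\beta=\kappa/2$, gives

$$\kappa\int_{\mathbb R}\log|1+az|\,|z|^{-1-\kappa}dz=\kappa|a|^\kappa\int_0^\infty\frac{\log|1-z^2|}{z^{1+\kappa}}dz=\pi\cot\frac{\pi\kappa}2\,|a|^\kappa.$$

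Fubini's theorem applies because $\mathbb E|\vartheta_1|^{-\kappa}<\infty$. Lastly, the expectation in $J_k$ lies between $\mathbb E|\vartheta_1|^\kappa$ and $\mathbb E|\vartheta_1|^{-\kappa}$. ∎

The next lemma shows that a constant gradient increases $V$ at a steady rate. The constant $K_0$ has the form of the numerator in Goldie's tail constant [18].

**Lemma 6.** *Let $d=1$ and $y_{j+1}=G_{j+1}y_j-D_{j+1}b$. There is $K_0>0$, depending only on $(W,p)$, such that*

$$\frac1N\,\mathbb E[V(y_N)-V(y_0)]\to K_0|\bar b|^\kappa\qquad(N\to\infty),$$

*uniformly over bounded $(y_0,b)$.*

*Proof.* Let $z_j$ be the solution with $z_0=0$ and $b=\mathbf 1$. Choose $u\perp\mathbf 1$ with $Hu=-Pb$. Then $y_N=S_N(y_0-u)+u+\bar b\,z_N$, so (8) gives

$$\big|\mathbb EV(y_N)-|\bar b|^\kappa\mathbb EV(z_N)\big|\le V(y_0-u)+V(u).$$

It remains to treat $z_N$. By (8), the function

$$\psi(y)=\mathbb EV(Gy-D\mathbf 1)-V(y)=\mathbb E[V(Gy-D\mathbf 1)-V(Gy)]$$

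is bounded and continuous, and it depends only on $Py$.

The sequence $Pz_j$ follows the map $w\mapsto Mw-PD\mathbf 1$. A common fixed point would satisfy $Hw=-\mathbf 1$, which is impossible. So Fact 1 applies. Let $(w_j)$ be the stationary version of this chain. Then

$$\mathbb EV(z_{N+1})-\mathbb EV(z_N)=\mathbb E\psi(z_N)\to K_0:=\mathbb E\psi(w_0).$$

We now show $K_0>0$. Conditioning on $w_0$ gives $kK_0=\mathbb E[V(w_k)-V(\Pi_kw_0)]$ for each $k$. The integrand is bounded, because $w_k-\Pi_kw_0$ is bounded. With $V_R=\min\{V,R\}$, bounded convergence and stationarity give

$$kK_0=\lim_{R\to\infty}\mathbb E[V_R(w_0)-V_R(\Pi_kw_0)].\tag{12}$$

Given $w_0$, this last difference has nonnegative mean, by (8) and Jensen's inequality.

By Fact 1, $\Pr(V(w_0)>R)\asymp1/R$ for large $R$. So there is $B>1$ with $\Pr(R<V(w_0)\le BR)\ge c/R$ for all large $R$. Since $\Pi_k\to0$, we can fix $k$ such that, with probability at least $\frac12$, $V(\Pi_kw)\le V(w)/(2B)$ for all $w$. When $R<V(w_0)\le BR$, the conditional mean in (12) is then at least $R/4$. Hence $kK_0\ge c/4$. ∎

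### E. Divergence

*Proof of Theorem 2(a).* For small $\alpha$, (5) gives $c_0/2\le\|e_{t+1}\|/\|e_t\|\le C$. In particular $e_t\ne0$. Write $r_t=r(e_t)$.

*Step 1: the relative disagreement is usually of order $\alpha$.* Fix $s\in(0,\kappa)$. Lemma 4 gives

$$\mathbb E\,r(S_kx)^s\le\big(\delta^{-s}\mathbb E\|\Pi_k\|^s+C\delta^\theta\big)r(x)^s.$$

Choose $\delta$, and then $k$, so that the bracket is at most $\frac12$. Over $k$ steps, the gradient term in (5) changes $r$ by $O(\alpha)$. Hence $\mathbb E_tr_{t+k}^s\le\frac12r_t^s+C\alpha^s$. Also $r_{t+1}\le C(r_t+\alpha)$. Iteration and (6) give

$$\sup_{j\ge0}\mathbb E_tr_{t+j}^s\le C(r_t+\alpha)^s,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}(r_t/\alpha)^s\le C\quad\text{a.s.}\tag{13}$$

*Step 2: reduction to the drift of $h$.* For a block length $N$, put

$$\Delta_t=\frac{\mathbb E_th(e_{t+N})-h(e_t)}{N\alpha^\kappa}.$$

Since $h-\log\|\cdot\|$ is bounded, (6) and telescoping give

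$$\frac{\log\|e_T\|}{T}-\frac{\alpha^\kappa}T\sum_{t<T}\Delta_t\to0\quad\text{a.s.}\tag{14}$$

By (11) and Lemma 5(a),

$$|\mathbb E_th(e_{t+1})-h(e_t)|=\big|\mathbb E_t[h(Ge_t-\alpha Db_t)-h(Ge_t)]\big|\le C\alpha^\nu(r_t+\alpha)^{\kappa-\nu}.$$

Summing over the block and using (13), we obtain

$$|\Delta_t|\le C(1+r_t/\alpha)^{\kappa-\nu},\tag{15}$$

with $C$ independent of $N$.

*Step 3: the drift near consensus.* Fix $R\ge1$ and $N$, and suppose $r_t\le R\alpha$. For small $\alpha$ we can write

$$e_t=\lambda(\mathbf 1m^\top+\alpha y_0),\qquad\lambda>0,\quad\|m\|=1,\quad\|y_0\|\le2\sqrt nR.$$

Put $b=b_t/\lambda$. The inequalities in (5) give $\|b\|\le2\sqrt nL$ and $\bar b^\top m\ge\mu-O(R\alpha)$. Hence $\mu/2\le\|\bar b\|\le2L$.

During the next $N$ steps the iterate moves by $O(\alpha\lambda)$. Since $\nabla F$ is Lipschitz, $b_{t+j}/\lambda=b+O(\alpha)$. Therefore

$$e_{t+j}=\lambda\big(\mathbf 1m^\top+\alpha y_j+O(\alpha^2)\big),\qquad y_{j+1}=G_{t+j+1}y_j-D_{t+j+1}b,$$

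where the error constants may depend on $N$ and $R$. Lemma 5(b) gives, uniformly as $\alpha\to0$,

$$\Delta_t=\sum_kJ_k(m)\frac{\mathbb E_t[V(y_N^k)-V(y_0^k)]}N+o(1).$$

By Lemma 6, the sum tends uniformly, as $N\to\infty$, to

$$K_0\sum_kJ_k(m)|\bar b_k|^\kappa.\tag{16}$$

This quantity lies in an interval $[c_-,c_+]\subset(0,\infty)$ that does not depend on $R$.

*Step 4: conclusion.* Let $s=\kappa-\nu/2$ and $\epsilon>0$. Given $R$, take $N$ large and then $\alpha$ small. Use Step 3 when $r_t\le R\alpha$, and (15) otherwise. For every $t$ this gives

$$\operatorname{dist}(\Delta_t,[c_-,c_+])\le\epsilon+CR^{-\nu/2}(r_t/\alpha)^s,$$

with $C$ independent of $R$ and $N$. By (13), the upper time average of the last term is at most $\epsilon$ if $R$ was chosen large. Now (14) places both limits in (3) in $\alpha^\kappa[c_--2\epsilon,\,c_++2\epsilon]$, which proves (3).

For scalar quadratics, $m=\pm1$ and $\bar b=f''m+O(R\alpha)$. So (16) equals $K(f'')^\kappa+o(1)$, with $K=K_0\pi\cot(\pi\kappa/2)$. The same argument with $c_-=c_+=K(f'')^\kappa$ gives the stated asymptotics. ∎

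*Proof of Theorem 2(b).* Consider one column. By Lemma 2, the nonzero invariant subspaces of $G^\top$ are $\mathbf 1^\perp$ and $\mathbb R^n$. By Fact 2, every nonzero vector therefore grows at a rate of at least $\log\rho_0$. This holds uniformly in mean:

$$\liminf_{N\to\infty}\ \inf_{\|g\|=1}\frac1N\mathbb E\log\|G_N^\top\cdots G_1^\top g\|\ge\log\rho_0.$$

Otherwise, along a violating sequence, the time-averaged laws of the directions would have a stationary limit $\chi$ with $\int\mathbb E\log\|G^\top g\|\,\chi(dg)<\log\rho_0$. By stationarity and bounded convergence, that integral is the $\chi$-average of the growth rates, a contradiction.

Apply this to the largest column of $g_t$, whose norm is at least $\|g_t\|/\sqrt d$. Choose $N$ large, and then $\alpha$ small in (4). We get

$$\mathbb E_t\log\frac{\|g_{t+N}\|}{\|g_t\|}\ge\frac N2\log\rho_0.$$

These logarithms are bounded because $G$ is invertible. The claim follows from (6) and $\|g_t\|\le C\|e_t\|$. ∎

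### F. Separation of the Conditions

*Proof of Theorem 4.* For $d=1$, $u\perp\mathbf 1$ and $g=Hu$,

$$\mathbb E\,(Gu)^\top H(Gu)=u^\top Hu-2\|g\|^2+g^\top Hg+(1/p-1)\sum_iH_{ii}g_i^2.$$

By connectivity, no $\mathbf e_i$ is an eigenvector of $H$, so $H_{ii}<1-\lambda_n$. The identity therefore shows that

$$1-\lambda_n\le2p\ \Longrightarrow\ \rho_2<1.\tag{17}$$

Let $s\in\{1,2\}$ and $s'=3s/4$. We claim that $\rho_s=1$ implies $\rho_{s'}<1$. By Lemma 2 and Fact 3, $\|\Pi_ku\|_*^s$ is a martingale in a suitable norm. For $\|u\|_*=1$, the numbers $\mathbb E\|\Pi_ku\|_*^{s'}$ are then nonincreasing in $k$. By strict concavity, they all equal one only if the whole orbit of $u$ stays on the unit sphere.

Vectors with bounded orbit form an invariant subspace, so in that case every orbit would be bounded. The powers of $I-H/p$ would be bounded, which means $1-\lambda_n\le2p$. By (17), this contradicts $\rho_s=1$. Compactness now gives a $k$ with $\sup_{\|u\|_*=1}\mathbb E\|\Pi_ku\|_*^{s'}<1$, and the claim follows by iteration.

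At $p=1$ we have $\rho_s=\max\{|\lambda_2|,|\lambda_n|\}<1$. For small $p$, $|\det(I-H_{AA}/p)|>1$ for every nonempty $A$. Then $\mathbb E\log|\det M|>0$, so $\rho_s\ge\rho_0>1$.

By Fact 3, the point $p_s=\sup\{p:\rho_s>1\}$ lies in $(0,1)$ and has $\rho_s=1$. The claim gives $\rho_{s'}<1$ at $p_s$. This persists in a neighborhood, since $\rho_{s'}$ is an infimum of continuous functions of $p$. That neighborhood meets the open set $\{\rho_s>1\}$. The choices $s=2$ and $s=1$ give the two intervals, using $\rho_0\le\rho_{3/4}$. ∎

## V. A Two-Node Study

Let $W=\frac12\mathbf 1\mathbf 1^\top$. The disagreement is multiplied by $1$, $1-\frac1{2p}$ or $1-\frac1p$, with probabilities $(1-p)^2$, $2p(1-p)$ and $p^2$. Hence $\rho_2^2=(1-p)/(2p)$, and $\rho_1=2(1-p)^2$ for $p\le\frac12$.

| Condition | Range of $p$ |
|---|---|
| Variance bound of [1] | $p>1/2$ |
| Mean-square stability | $p>1/3$ |
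| First-moment stability | $p>1-1/\sqrt2\approx0.293$ |

At $p=0.30$ we have $\rho_2^2=7/6$ and $\rho_1=0.98$. The mean-square disagreement of compressed averaging grows exponentially, yet Theorem 1 applies.

At $p=0.28$ the nontrivial multipliers are $-11/14$ and $-18/7$. The logarithms of their moduli are incommensurable, so $p$ is regular. Here $\log\rho_0\approx-0.023$, $\rho_1=1.0368$ and $\kappa\approx0.45$. With $\alpha=0$, almost every run reaches consensus exponentially fast. Under Assumption 1, with any small $\alpha>0$, almost every run started away from $x_\alpha$ diverges, with an exponent of order $\alpha^{\kappa}$.

## VI. Conclusion

For smooth strongly convex local objectives and small step-sizes, the first moment of compressed averaging separates almost sure convergence of sparsified DC-DGD from almost sure divergence. Mean-square stability is more than the algorithm needs, and almost sure consensus is not enough.

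The result has four limitations. First, it does not decide the cases $\rho_1=1$ and $\rho_0=1$, and the divergence theorem excludes irregular $p$. Second, the constants depend on the network and the dimension, and we have not made them explicit. Third, we have not shown that $\{p:\rho_1<1\}$ is always an interval, or that the order $3/2$ in Theorem 3 is necessary. Fourth, the proofs use the linearity of the sparsifier, so the ternary and hybrid operators of [1] would need a different argument.
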